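# Blind compression of compound mixed-state sources with uniformly invertible marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-state source is a joint state of a system to be compressed and an inaccessible reference. For a known source, the optimal compression rate is given by the Koashi–Imoto theorem. We determine both the optimal rate and the strong converse rate of unassisted blind compression when the i.i.d. source is only known to belong to a given set. We assume that the systems are finite-dimensional and that the marginals on the compressed system are bounded below by a fixed positive multiple of the identity. Otherwise the set is arbitrary, and it may depend on the blocklength $n$. Both rates are expressed through the least entropy of codes acting on a single copy, with $n$ entering as a resolution $n^{-1/2}$. In examples, derivatives of arbitrarily high order contribute to the rates, the strong converse fails by an arbitrarily large margin, and a discontinuity of the Koashi–Imoto rate at distance $\theta$ takes effect only at blocklength $\theta^{-4}$.

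## I. Introduction

Schumacher showed in [1] that many copies of a state $\tau$ can be stored at the rate $S(\tau)=-\operatorname{Tr}\tau\log\tau$, together with all their correlations with other systems. The state need not be known: for any set of states, one code attains the largest entropy in the set [2], [3]. Mosonyi [4] obtained this theorem, Stein's lemma with a composite null hypothesis, and the coding theorem for compound classical-quantum channels from one argument. The set is replaced by a finite net, and the members of the net are separated by the subadditivity of a Rényi quantity. No structure of the set is needed.

A general i.i.d. source is a state $\rho$ on $A\otimes B$, where $A$ is to be compressed and only the joint state with the reference $B$ has to be restored. Ensembles of mixed states correspond to classical $B$. For known $\rho$, the optimal rate $S_{\rm KI}(\rho)$ was found by Koashi and Imoto [5], [6] for ensembles, and by Baghali Khanian and Winter [7] in general. Kuroiwa [8] proved an exponential strong converse. Smooth families of unknown sources with trivial $B$ were treated in [9].

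The net argument does not extend to this problem, because a code that preserves a mixture of sources need not preserve its components. In addition, $S_{\rm KI}$ is discontinuous (see [10], [11]), so the coding theorem for a known source is not uniform in the source. We know of no published determination of the rate for infinite families of general mixed-state sources.

Here we solve this problem for all sequences of sets $\mathcal N_n$ whose $A$-marginals are uniformly bounded below. There is no smoothness, convexity or identifiability assumption, and none on the rank of the joint states. The least rate at which the worst-case fidelity can tend to one is
$$R(\mathcal N)=\lim_{K\to\infty}\limsup_{n\to\infty}\sup_\tau\ S_1\Big(\mathcal N_n\big[\tau,\tfrac K{\sqrt n}\big],\tfrac1{K\sqrt n}\Big),\tag{1}$$
and the rate below which it must tend to zero is
$$R_{\rm sc}(\mathcal N)=\lim_{K\to\infty}\liminf_{n\to\infty}\sup_\tau\ S_K\Big(\mathcal N_n\big[\tau,\tfrac1{K\sqrt n}\big],\tfrac K{\sqrt n}\Big).\tag{2}$$
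Here $\tau$ runs over the $A$-marginals of $\mathcal N_n$. The set $\mathcal N_n[\tau,r]$ is obtained by explicitly moving the sources with marginals $r$-close to $\tau$ onto the marginal $\tau$. The quantity $S_K(\mathcal X,\varepsilon)$ is the least entropy of a list of $K$ single-copy codes that reproduces every member of $\mathcal X$ within Bures distance $\varepsilon$. No tensor powers appear in either formula.

An unknown channel can reduce the achievable error exponent [12]. Our examples show that an unknown source can change the rate itself, even when the source is determined by its marginal.

The proofs have four steps.

1. A code that preserves sources with nearby marginals also preserves their transports to a common marginal. This is an asymptotic form of Petz's sufficiency argument [13], [14].
2. From a block code we extract single-copy channels that are accurate on the scale $n^{-1/2}$. For (1) we use sampling, in the spirit of [15]. For (2) we use a version of the de Finetti arguments of [16], [17] with no polynomial prefactor.
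3. Conversely, we apply a single-copy code to every letter, and then restore the collective fluctuations that it erases. This uses ideas from quantum local asymptotic normality [18], and from the approximation of the identity by finite-rank completely positive maps [19].
4. A gentle measurement, as in [20], locates the marginal to precision $O(n^{-1/2})$.

Section II lists the known results that we use. Section III develops the tools, and Section IV contains the coding theorems and the examples.

## II. Preliminaries

Hilbert spaces are finite-dimensional unless stated otherwise. We fix $A$, of dimension $d$, and $B$, and call a state on $A\otimes B$ a *source*. The *entries* of an operator $X$ on $A\otimes B$ are the operators $\operatorname{Tr}_BX(I\otimes Y)$. Channels are completely positive trace-preserving maps, $\Lambda^*$ is the adjoint of $\Lambda$, and a *dilation* is a Stinespring isometry. Identity factors are omitted. We write $\tau(X):=\operatorname{Tr}\tau X$, and $C$ denotes constants independent of $n$. All statements about sequences apply also to subsequences.

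The fidelity is $F(X,Y):=\|X^{1/2}Y^{1/2}\|_1$, and the Bures distance of states is $b:=\sqrt{2-2F}$. We use their standard properties [21]. By Uhlmann's theorem, $b$ is the least distance between purifications, and
$$\tfrac12\|\alpha-\beta\|_1\le b(\alpha,\beta)\le\|\alpha^{1/2}-\beta^{1/2}\|_2\le\|\alpha-\beta\|_1^{1/2}.\tag{3}$$
The fidelity is multiplicative, jointly concave, monotone in each argument, and attained by a measurement in an orthonormal basis. Moreover,
$$F(X+X',Y)\le F(X,Y)+F(X',Y),\tag{4}$$
which is the order $1/2$ case of the subadditivity in [4, Section III-B]. Expanding in the two eigenbases gives
$$\|\alpha^z-\beta^z\|_2\le2|z|\,\|\alpha^{1/2}-\beta^{1/2}\|_2,\qquad\operatorname{Re}z=\tfrac12.\tag{5}$$

For a state $\tau>0$ on $A$, let $\phi_\tau$ be the pure state of the vector $\sum_i\tau^{1/2}|i\rangle\otimes|i\rangle\in A\otimes\bar A$. Every source $\rho$ with $\rho_A=\tau$ equals $\mathcal T_\rho(\phi_\tau)$ for a channel $\mathcal T_\rho$ from $\bar A$ to $B$. By Uhlmann's theorem, for every state $\omega$ on $A\otimes\bar A$ there is a channel $\Lambda$ on $A$ with
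$$b(\Lambda(\phi_\tau),\omega)=b((\phi_\tau)_{\bar A},\omega_{\bar A}).\tag{6}$$

The following lemma underlies the Koashi–Imoto decomposition; see [6], [22].

**Lemma II.1.** Let $\Lambda$ be a channel on $A$ with $\Lambda(\tau)=\tau>0$. There is a decomposition $A=\bigoplus_cQ_c\otimes N_c$, with $\tau=\bigoplus_cp_c\tau_c\otimes\omega_c$ for states $\tau_c,\omega_c$, such that the fixed points of $\Lambda^*$ form the algebra $\mathcal F=\bigoplus_c\mathcal B(Q_c)\otimes I$. The averages $\Lambda^{(k)}:=\frac1k\sum_{j=1}^k\Lambda^j$ converge to the channel
$$\mathcal P(X)=\bigoplus\nolimits_c(\operatorname{Tr}_{N_c}X_{cc})\otimes\omega_c,$$
where $X_{cc}$ are the diagonal blocks of $X$.

We put $s(\tau,\Lambda):=S(\bigoplus_cp_c\tau_c)$ and $\sigma_z(X):=\tau^zX\tau^{-z}$. The map $\mathcal P^*$ is an $\mathcal F$-bimodule projection onto $\mathcal F$. It commutes with $\sigma_z$, and $\mathcal P(X\tau)=\mathcal P^*(X)\tau$. Thus $\Lambda(Y)=Y$ implies that the entries of $\tau^{-1/2}Y\tau^{-1/2}$ lie in $\mathcal F$. Diagonalizing the $\tau_c$ gives projections $P_x\in\mathcal F$ with
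$$\sum\nolimits_xP_x=I,\qquad[P_x,\tau]=0,\qquad H\big((\tau(P_x))_x\big)=s(\tau,\Lambda),\tag{7}$$
where $H$ is the Shannon entropy.

The next lemma is universal compression in the uniform form of [4, Section IV-B].

**Lemma II.2.** For $0\le s<R$ there are projections $\Pi_n$ on $\mathcal H^{\otimes n}$, of rank at most $e^{nR}$, such that $\inf_{S(\omega)\le s}\operatorname{Tr}\omega^{\otimes n}\Pi_n\to1$.

The state certification theorem of [23], with majority voting, gives the following.

**Lemma II.3.** For every $\mathcal H$ and $\varepsilon>0$ there is an $L$ with the following property. For every $m$ and every state $\alpha$ on $\mathcal H$, some test distinguishes $\alpha^{\otimes m}$ from all $\beta^{\otimes m}$ with $b(\alpha,\beta)\ge L/\sqrt m$, with both error probabilities at most $\varepsilon$.

We also need the Haussler–Welzl theorem for semialgebraic families, which have finite VC dimension [24, Chapter 10].

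**Lemma II.4.** For every semialgebraic family of subsets of $\mathbb R^D$ and every $c>0$ there is an $N$ with the following property. For any probability measure on a Borel set $Y\subseteq\mathbb R^D$, some $N$ points of $Y$ meet all members of the family that have measure at least $c$.

Finally, a set of self-adjoint operators on $A$ that lies in a ball of radius $r$ contains a $\delta$-net of size at most $(1+2r/\delta)^{d^2}$ [4, Lemma II.2].

## III. Single copies and tensor powers

### A. Two definitions

**Definition III.1.** A *single-copy code* is a channel $\mathcal C$ from $A$ to $A\otimes E$, where $\dim E=d$. It *implements* the channel $\Lambda=\operatorname{Tr}_E\circ\,\mathcal C$, and its *error* on a source $\rho$ is $b(\Lambda(\rho),\rho)$.

Let $\mathcal X$ be a set of sources with common marginal $\tau$. Then $S_K(\mathcal X,\varepsilon)$ is the least $s$ for which there are $K$ single-copy codes with $S(\mathcal C(\tau))\le s$ such that, for every $\rho\in\mathcal X$, one of them has error at most $\varepsilon$ on $\rho$.

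The minimum exists by compactness, and it is at most $S(\tau)$. This cost is of the same kind as the entanglement of purification [25].

For a source with $\rho_A>0$, let $\Gamma_\rho:=\rho_A^{-1/2}\rho\,\rho_A^{-1/2}$. Its *transports* to the marginal $\tau$ are
$$T_{\tau,t}(\rho):=\tau^{1/2+it}\rho_A^{-1/2-it}\,\rho\,\rho_A^{-1/2+it}\tau^{1/2-it},\qquad t\in\mathbb R.$$

**Definition III.2.** For a set $\mathcal N$ of sources with invertible marginals, and a marginal $\tau$ of one of them, let
$$\mathcal N(\tau,r):=\{\rho\in\mathcal N:\|\rho_A-\tau\|_2\le r\}.$$
The *local model* $\mathcal N[\tau,r]$ consists of the sources
$$T_{\tau,t}\big(T_{\rho'_A,0}(\rho)\big)=\tau^{1/2}u\,\Gamma_\rho\,u^*\tau^{1/2},\qquad u=\tau^{it}(\rho_A')^{-it},\tag{8}$$
where $\rho,\rho'\in\mathcal N(\tau,r)$ and $|t|\le1$.

All members of the local model have marginal $\tau$. If the marginals in $\mathcal N$ are at least $\lambda I$, then (8) equals $k\rho k^*$ with $\|k-I\|\le C_\lambda r$. Its Bures distance from $\rho$ is therefore at most $C_\lambda r$.

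**Lemma III.3.** Let $\Lambda,\tau,\mathcal F,\mathcal P$ be as in Lemma II.1.

(i) Let $\mathcal C$ implement $\Lambda$, and let $P_x\in\mathcal F$ be projections that commute with $\tau$ and sum to $I$. Then $S(\mathcal C(\tau))\ge H((\tau(P_x))_x)$. In particular, $S(\mathcal C(\tau))\ge s(\tau,\Lambda)$.

(ii) $\mathcal P$ has a dilation $v:A\to A\otimes E\otimes E'$ with $S(\operatorname{Tr}_{E'}v\tau v^*)=s(\tau,\Lambda)$. Any channels converging to $\mathcal P$ have dilations converging to $v$.

(iii) Let $\tau_n\to\tau$, $\Lambda_n\to\Lambda$ and $\varepsilon>0$. There is a $k$ such that, for all large $n$, some single-copy code has entropy at most $s(\tau,\Lambda)+\varepsilon$ at $\tau_n$, and error at most $k\,b(\Lambda_n(\rho),\rho)$ on every source $\rho$.

*Proof.* (i) Since $\Lambda(P_x\tau)=P_x\tau$, the terms of $\mathcal C(\tau)=\sum_x\mathcal C(P_x\tau)$ have orthogonal supports. The last assertion follows from (7).

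(ii) In the formula for $\mathcal P$, replace $\omega_c$ by a purification on $N_c\otimes E$. Dilate the resulting channel, with $\dim E'=d^3$. The second assertion is Uhlmann's theorem applied to Choi states.

(iii) By (ii), every channel near $\mathcal P$ is implemented by a code of entropy at most $s(\tau,\Lambda)+\varepsilon$ at all states near $\tau$. For a large fixed $k$ this applies to $\Lambda_n^{(k)}$, for all large $n$. The error bound follows from $b(\Lambda_n^j(\rho),\rho)\le j\,b(\Lambda_n(\rho),\rho)$ and the convexity of $b^2$. ∎

### B. Stability under transport

We say that channels $\Phi_n$ on $A^{\otimes n}$ *preserve* a sequence of states $\rho_n$ if $\|\Phi_n(\rho_n^{\otimes n})-\rho_n^{\otimes n}\|_1\to0$.

**Lemma III.4.** Let $\rho_n$ be sources and $\tau_n$ states on $A$, with $\rho_{n,A},\tau_n\ge\lambda I>0$ and $\rho_{n,A}-\tau_n=O(n^{-1/2})$. If $\Phi_n$ preserves $\rho_n$ and $\tau_n$, then it preserves $T_{\tau_n,t_n}(\rho_n)$ whenever $|t_n|\le1$.

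*Proof.* We may replace $\Phi_n$ by $(\Phi_n+\mathrm{id})/2$. Dropping the index $n$, put $\alpha=\rho_A^{\otimes n}$, $\beta=\tau^{\otimes n}$, $\alpha'=\Phi(\alpha)$, $\beta'=\Phi(\beta)$ and $z=\frac12+it$. These four states are invertible, and
$$\operatorname{Tr}\beta^2\alpha^{-1}=\big(1+\operatorname{Tr}(\tau-\rho_A)^2\rho_A^{-1}\big)^n\le C.\tag{9}$$

Let $V$ dilate $\Phi$. On spaces of Hilbert–Schmidt operators, define
$$\Delta X=V\beta V^*X\alpha^{-1},\qquad\Delta'X=\beta'X\alpha'^{-1},\qquad U(X\alpha'^{1/2})=XV\alpha^{1/2}.$$
Then $U$ is an isometry, and the Schwarz inequality for $\Phi^*$ gives $U^*\Delta U\le\Delta'$. Let $\xi'=\alpha'^{1/2}$, $\xi=U\xi'$, and $w(f)=f(\Delta)\xi-Uf(\Delta')\xi'$. For $f_s(x)=(x+s)^{-1}$, expanding the middle term below gives
$$s\|w(f_s)\|^2\le\langle w(f_s),(\Delta+s)w(f_s)\rangle\le\langle\xi,f_s(\Delta)\xi\rangle-\langle\xi',f_s(\Delta')\xi'\rangle.$$
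Since $\sqrt x=\frac1\pi\int_0^\infty\sqrt s\,(s^{-1}-f_s(x))\,ds$, we get from (3) that
$$\frac1\pi\int_0^\infty s^{3/2}\|w(f_s)\|^2ds\le\operatorname{Tr}\alpha'^{1/2}\beta'^{1/2}-\operatorname{Tr}\alpha^{1/2}\beta^{1/2}\to0.$$
The maps $s\mapsto w(f_s)$ are locally Lipschitz, uniformly in $n$, so $w(f_s)\to0$ for every $s>0$. The $f_s$ and the constants span a dense subspace of $C[0,\infty]$. Hence $w(f)\to0$ uniformly on compact subsets of $C[0,\infty]$.

Apply this to $f(x)=\min(x,M)^z$, which satisfies $|x^z-f(x)|^2\le4|z|^2(x-M)_+$. Both $\langle\xi,\Delta\xi\rangle$ and $\langle\xi',\Delta'\xi'\rangle$ equal one, so (9) gives
$$\langle\xi',(\Delta'-M)_+\xi'\rangle=1-\|f(\Delta')\xi'\|^2=\langle\xi,(\Delta-M)_+\xi\rangle+o(1)\le C/M+o(1).$$
Letting $M\to\infty$ shows that $w(x^z)\to0$. For a purification $\Psi$ of $\rho^{\otimes n}$, this means
$$\|V\beta^z\alpha^{-z}\Psi-\beta'^z\alpha'^{-z}V\Psi\|\to0.\tag{10}$$

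By assumption, there is a purification $\Psi'$ of $\rho^{\otimes n}$ with $\|\Psi'-V\Psi\|\to0$. View these vectors as matrices with rows indexed by $A^{\otimes n}$, and write $\Psi'=\alpha^zW$ and $V\Psi=\alpha'^zW'$ with co-isometries $W,W'$. By (3) and (5), the operator $X=(W-W')(W-W')^*\le4I$ satisfies $\operatorname{Tr}\alpha X\to0$. By (9) and the Cauchy–Schwarz inequality, $\operatorname{Tr}\beta X\le(C\operatorname{Tr}\alpha X^2)^{1/2}\to0$.

Using (5) again, $\|\beta'^zW'-\beta^zW\|_2\to0$. The vectors $\beta^zW$ and $\beta^z\alpha^{-z}\Psi$ both purify $T_{\tau,t}(\rho)^{\otimes n}$, so (10) proves the lemma. ∎

### C. From many copies to one

An error $\varepsilon_n$ on $n$ copies may shift the one-site marginal by order $\varepsilon_n$, which can be much larger than $n^{-1/2}$. The next two lemmas produce single-copy states at the finer resolution, for many constraints at once.

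**Lemma III.5.** Let $\Omega_n$ be permutation-invariant states on $\mathcal K^{\otimes n}$, with one-site marginals $\Omega_n^{(1)}$. Let $\mathcal I_n$ be sets of pairs $(\mathcal T,\alpha)$, where $\mathcal T$ is a channel with input $\mathcal K$ and $\alpha$ is a state on its output. Suppose that
$$\varepsilon_n:=\sup\nolimits_{\mathcal I_n}\|\mathcal T^{\otimes n}(\Omega_n)-\alpha^{\otimes n}\|_1\to0.$$
Then there are states $\omega_n$ with $\omega_n-\Omega_n^{(1)}\to0$ and $\sup_{\mathcal I_n}b(\mathcal T(\omega_n),\alpha)=o(n^{-1/2})$.

*Proof.* Call a self-adjoint $g$ a *probe* for $\alpha$ if $\|g\|\le1$, $\alpha(g)=0$ and $\alpha(g^2)\le1/n$. We first show that, for $\delta\le1$,
$$n|\beta(g)|\le\delta\ \text{ for all probes }g\quad\Longrightarrow\quad n\,b(\alpha,\beta)^2\le2\delta.\tag{11}$$
Let $p,q$ be the distributions of $\alpha,\beta$ in a basis attaining their fidelity. Put $h=(q-p)/(q+p)$, with $0/0=0$, and $\Theta=\sum(q-p)h$. Then $b(\alpha,\beta)^2\le\Theta$ and $\sum ph^2\le\Theta$. Therefore $g=\min\{\frac12,(n\Theta)^{-1/2}\}(h-\sum ph)$ is a probe, and $n\beta(g)=\min\{n\Theta/2,\sqrt{n\Theta}\}$. This proves (11).

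Consider all the operators $\mathcal T^*(g)$, where $(\mathcal T,\alpha)\in\mathcal I_n$ and $g$ is a probe for $\alpha$. Choose among them a basis $\mathcal T_i^*(g_i)$, $1\le i\le k\le(\dim\mathcal K)^2$, of their span, whose determinant has at least half the supremal modulus. By Cramer's rule, every other such operator is a combination of these with coefficients in $[-2,2]$. By (11), it suffices to obtain $n\,\omega_n(\mathcal T_i^*(g_i))\to0$ for $i\le k$.

Take disjoint groups $0,1,\dots,k$ of $m=\lfloor n/(k+1)\rfloor$ sites. On each site of group $i\ge1$, apply $\mathcal T_i$ and measure $g_i$. Let $X_i$ be the sum of the outcomes in this group and $Q_i$ the sum of their squares. For $L\ge1$, let $\mathcal E$ be the event that $|X_i|\le L$ and $Q_i\le L$ for all $i$. Under $\alpha_i^{\otimes m}$ we have $\mathbb Ee^{\pm X_i}\le e$ and $\mathbb Ee^{Q_i}\le e^2$. Hence
$$\Pr(\mathcal E^c)\le C(e^{-L}+\varepsilon_n).$$
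Let $\omega_n$ be the state of a site of group $0$, conditioned on $\mathcal E$.

Fix $i$, perform the $i$-th measurement also on group $0$, and let $Y$ be the sum of these outcomes. Then $\mathbb E[Y1_{\mathcal E}]=\Pr(\mathcal E)\,m\,\omega_n(\mathcal T_i^*(g_i))$.

Pair the sites of groups $0$ and $i$, and condition on the unordered pairs of outcomes $\{u_j,u_j'\}$. By permutation invariance, their orders are independent and uniform. With $\Sigma=\sum_j(u_j^2+u_j'^2)$, we have conditionally
$$\mathbb E(Y-X_i)^4\le12\Sigma^2,\qquad\mathbb Ee^{-Q_i}=\prod\nolimits_j\tfrac12\big(e^{-u_j^2}+e^{-u_j'^2}\big)\le e^{-\Sigma/4}.$$
By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E\big[(Y-X_i)^21_{Q_i\le L}\big]\le4\Sigma\min\{1,e^{L/2-\Sigma/8}\}\le CL.$$
Removing the conditioning gives $\mathbb E[Y^21_{\mathcal E}]\le CL^2$.

The law of $Y$ is $\varepsilon_n$-close to one with mean zero and variance at most one. Splitting at $|Y|=L^3$, we obtain
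$$|\mathbb E[Y1_{\mathcal E}]|\le C/L+L^{-3}+L^3\varepsilon_n+L^3\Pr(\mathcal E^c).$$
Choose $L=L_n\to\infty$ with $L_n^3\varepsilon_n\to0$. Then the right-hand side tends to zero, and $\Pr(\mathcal E)\to1$ gives $\omega_n-\Omega_n^{(1)}\to0$. ∎

**Lemma III.6.** Let $\Omega_n$ be permutation-invariant states on $\mathcal K^{\otimes n}$, $n\ge2$. There are probability measures $\nu_n$ on the states of $\mathcal K$ with the following properties.

(i) For fixed $k$, the $k$-site marginal of $\Omega_n$ is $\int\omega^{\otimes k}d\nu_n(\omega)+o(1)$.

(ii) For every $\mathcal H$ and $\varepsilon>0$ there is an $L$ such that, for all $n$, all channels $\mathcal T$ from $\mathcal K$ to $\mathcal H$ and all states $\alpha$,
$$F(\mathcal T^{\otimes n}(\Omega_n),\alpha^{\otimes n})\le\nu_n\{\omega:b(\mathcal T(\omega),\alpha)\le L/\sqrt n\}^{1/2}+\varepsilon.$$

*Proof.* Purify $\Omega_n$ by a symmetric vector $\Psi\in(\mathcal K\otimes\bar{\mathcal K})^{\otimes n}$, and absorb the trace over $\bar{\mathcal K}$ into $\mathcal T$. Let $D=(\dim\mathcal K)^2$, $m=\lfloor n/2\rfloor$, $l=n-m$, and $D_l=\binom{l+D-1}{l}$. For a unit vector $\xi$, put $\Psi_\xi=\sqrt{D_l}\,\langle\xi^{\otimes l}|\Psi\rangle$. The $m$-site marginal of $\Psi$ is $\int|\Psi_\xi\rangle\langle\Psi_\xi|\,d\xi$, where $d\xi$ is the uniform measure. Let $\nu_n$ be the law of the $\mathcal K$-marginal of $\xi$ under $\|\Psi_\xi\|^2d\xi$.

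The operator $N_\xi=\sum_{j=1}^m(I-|\xi\rangle\langle\xi|)_j$ satisfies
$$\int\langle\Psi_\xi,N_\xi\Psi_\xi\rangle\,d\xi=m(1-D_l/D_{l+1})\le D,\tag{12}$$
which gives (i).

Let $P_j$ project onto the symmetric vectors with $N_\xi=j$. For a uniformly random unit vector $u\perp\xi$,
$$\mathbb E\,\big|\xi+u/\sqrt m\big\rangle\big\langle\xi+u/\sqrt m\big|^{\otimes m}=\sum_{j=0}^m\binom mjm^{-j}\frac{P_j}{\operatorname{Tr}P_j}.$$
Here $\binom mjm^{-j}\ge j^{-j}$, and $\operatorname{Tr}P_j$ does not depend on $m$. Thus $P_{\le J}=\sum_{j\le J}P_j$ is at most a constant $C_J$ times a mixture of states $|\xi'\rangle\langle\xi'|^{\otimes m}$ with $\|\xi'-\xi\|\le m^{-1/2}$.

Restricting to $m$ sites can only increase the fidelity. Call $\xi$ good if $b(\mathcal T(|\xi\rangle\langle\xi|),\alpha)\le L/\sqrt n$. By (4), the good vectors contribute at most the first term in (ii). For the others, split $\Psi_\xi$ using $P_{\le J}$, and use $|x+y\rangle\langle x+y|\le2|x\rangle\langle x|+2|y\rangle\langle y|$. By (4) and (12), they contribute at most
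$$\sqrt{2D/J}+\sqrt{2C_J}\,F(\mu,\alpha^{\otimes m}),$$
where $\mu$ is a mixture of states $\beta^{\otimes m}$ with $b(\alpha,\beta)\ge L/\sqrt n-1/\sqrt m$. Choose first $J$, and then $L$ by Lemma II.3, to make this at most $\varepsilon$. ∎

### D. Collective fluctuations

Let $\psi_n\to\psi$ be unit vectors. A sequence $\xi_n$ has *profile* $(\chi,c)$ relative to $\psi_n$ if $\sqrt n(\xi_n-\psi_n)\to\chi$ and $n\langle\psi_n,\xi_n-\psi_n\rangle\to c$. Then $\chi\perp\psi$, and two such sequences satisfy
$$\langle\xi_n^{\otimes n},\xi_n'^{\otimes n}\rangle\to\exp(\bar c+c'+\langle\chi,\chi'\rangle).\tag{13}$$
In particular, $e^{-c}\xi_n^{\otimes n}$ is determined by $\chi$, up to $o(1)$ in norm.

**Lemma III.7.** Let $\psi_n\to\psi$ be unit vectors in $\mathcal H\otimes G$, with $\mathcal H$-marginals $\rho_n\to\rho$. Let $\xi_n,\xi_n'$ have profiles with $\chi,\chi'\in\operatorname{supp}\rho\otimes G$, and put $X_n=\operatorname{Tr}_G|\xi_n\rangle\langle\xi_n'|$. Given the sequence $\psi_n$, the operator $X_n^{\otimes n}$ is determined, up to $o(1)$ in trace norm, by $\lim\sqrt n(X_n-\rho_n)$ and $\lim(\operatorname{Tr}X_n)^n$.

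*Proof.* For $D\in\mathcal B(G)$ with $\langle\psi,D\psi\rangle=0$, put $g_n=I+(D-\langle\psi_n,D\psi_n\rangle)/\sqrt n$. Replacing $(\xi_n,\xi_n')$ by $(g_n\xi_n,(g_n^*)^{-1}\xi_n')$ leaves $X_n$ unchanged, and replaces $(\chi,\chi')$ by $(\chi+D\psi,\chi'-D^*\psi)$.

Since $\operatorname{supp}\rho\otimes G=\mathcal B(G)\psi$, we can first make $\chi'=0$. Then write $\chi=D_1\psi$, and let $P$ project onto the support of the $G$-marginal of $\psi$. The choice $D=-(I-P)D_1$ keeps $\chi'=0$ and achieves $P\chi=\chi$. Such a vector $\chi$ is determined by $\operatorname{Tr}_G|\chi\rangle\langle\psi|=\lim\sqrt n(X_n-\rho_n)$. By (13), this determines $X_n^{\otimes n}$ asymptotically up to a scalar, and the trace fixes the scalar. ∎

Now let $\tau>0$, and let $\mathcal Z\subseteq\mathcal B(A)$ be a subspace that is invariant under adjoints and all $\sigma_z$, and on which $\tau(\cdot)$ vanishes. Introduce symbols $e(Z)$, $Z\in\mathcal Z$, with
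$$e(Z)e(Z')=\exp(\tau(ZZ'))\,e(Z+Z'),\qquad e(Z)^*=e(Z^*),$$
$$\sigma_1(e(Z))=e(\sigma_1(Z)),\qquad\gamma(e(Z))=1.$$
Extend these operations to the algebra $\mathfrak A$ of formal integrals $\int e(Z)\,d\mu(Z)$, where $\mu$ is a compactly supported complex measure. The functional $\gamma$ is positive, and $\gamma(x\,\sigma_1(y))=\gamma(yx)$. Put $\|x\|_\gamma=\gamma(x^*x)^{1/2}$.

The next lemma says that a map which erases the fluctuations can be made close to the identity by operating coherently before and after it.

**Lemma III.8.** For every $\varepsilon>0$ and every bounded subset of $\mathcal Z$, there are finitely many $a_{lj},b_{lj}\in\mathfrak A$ such that, for all $x=e(Z)$ with $Z$ in that subset,
$$\Big\|\sum_{l,i,j}\gamma(b_{li}^*b_{lj})\,a_{li}^*a_{lj}\,x-x\Big\|_\gamma\le\varepsilon,\tag{14}$$
$$\Big\|\sum_{l,i,j}\gamma(x^*a_{li}^*a_{lj}x)\,b_{lj}\sigma_1(b_{li}^*)-x\,\sigma_1(x^*)\Big\|_\gamma\le\varepsilon.\tag{15}$$

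*Proof.* Diagonalizing $\sigma_1$ splits $\mathcal Z$ into modes that are orthogonal for the inner product $\tau(Z^*Z')$. A mode has one of two forms:

- $\mathbb CX$, where $X=X^*=\sigma_1(X)$ and $\tau(X^2)=1$;
- $\operatorname{span}\{Y,Y^*\}$, where $\sigma_1(Y)=Y/q$ with $0<q<1$, and $\tau([Y,Y^*])=1$.

Distinct modes commute in $\mathfrak A$ and are independent under $\gamma$. Taking products of the $a$'s and of the $b$'s over the modes, and telescoping, reduces the lemma to a single mode.

In the first case, represent $e(zX)$ by $\exp(zX-z^2/2)$, with $X$ a standard normal variable and $\gamma$ the expectation. Partition the line into finitely many intervals $J_l$. Take $a_l=1_{J_l}$ and $b_l=1_{J_l}/\sqrt{\gamma(1_{J_l})}$, with no second index. The expression in (14) vanishes. The sum in (15) is the conditional expectation of $|x|^2$ given the partition. It converges to $|x|^2$ in $L^2$ under refinement, uniformly for bounded $z$. Finally, approximate the indicators boundedly and almost everywhere by trigonometric polynomials, which belong to $\mathfrak A$.

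In the second case, represent $Y$ by the annihilation operator on $\ell^2$, and $\gamma$ by the density operator $(1-q)\sum_jq^j|j\rangle\langle j|$. If $\hat Z$ represents $Z$, then $e(Z)$ is represented by $\exp(\hat Z-\tau(Z^2)/2)$, and $\sigma_1$ acts on matrices in the number basis as conjugation by $\gamma$. Use one value of $l$, and take
$$a_j=|0\rangle\langle j|,\qquad b_j=(1-q)^{-1/2}|j\rangle\langle0|,\qquad0\le j\le J.$$
With $P=\sum_{j\le J}|j\rangle\langle j|$ and $w=x\sigma_1(x^*)$, the two norms are
$$\|(I-P)x\gamma^{1/2}\|_2\qquad\text{and}\qquad\|Pw\gamma^{1/2}P-w\gamma^{1/2}\|_2.$$
Both tend to zero as $J\to\infty$, uniformly for bounded $Z$.

To return to $\mathfrak A$, use the expansion in displacement operators $D(\zeta)$, which are multiples of exponentials $e(Z)$:
$$|j\rangle\langle0|=\frac1{\pi\sqrt{j!}}\int_{\mathbb C}\bar\zeta^{\,j}e^{-|\zeta|^2/2}D(\zeta)\,d^2\zeta.$$
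Restricting the integral to a large centered disc gives an approximation in operator norm. By rotation invariance, the approximation is still supported on the $j$-th subdiagonal, so $\sigma_1$ still multiplies its adjoint by $q^{-j}$. Both estimates therefore persist. ∎

## IV. Coding theorems

A *code* of length $n$ and size $\dim M$ consists of a channel from $A^{\otimes n}$ to a system $M$, and a channel from $M$ to $A^{\otimes n}$. If $\Phi_n$ is their composition, the *fidelity* of the code on a set $\mathcal X$ is $\inf_{\rho\in\mathcal X}F(\Phi_n(\rho^{\otimes n}),\rho^{\otimes n})$.

Throughout this section, $\mathcal N=(\mathcal N_n)_{n\in\mathbb N}$ is a sequence of non-empty sets of sources such that, for some $\lambda>0$,
$$\rho_A\ge\lambda I\qquad\text{for all }n\text{ and all }\rho\in\mathcal N_n.\tag{16}$$
A fixed compound source corresponds to a constant sequence.

**Definition IV.1.** Let $F_n(R)$ be the largest fidelity on $\mathcal N_n$ of a code of length $n$ and size at most $e^{nR}$. The *optimal rate* and the *strong converse rate* are
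$$R(\mathcal N):=\inf\{R\ge0:F_n(R)\to1\},\qquad R_{\rm sc}(\mathcal N):=\inf\{R\ge0:F_n(R)\not\to0\}.$$

The expression under $\lim_K$ is increasing in $K$ in (1) and decreasing in (2), so both limits exist.

### A. The optimal rate

We first reduce the direct part to sets with nearly constant marginal.

**Lemma IV.2.** Let $\mathcal X$ be a set of sources, $L\ge1$, and $r=(2d+1)L/\sqrt m$. Suppose that for every marginal $\tau$ of $\mathcal X$ there is a code of length $n$ and size $D$ with fidelity at least $f$ on $\mathcal X(\tau,r)$. Then there is a code of length $m+n$ and size at most $d^m(1+2\sqrt m)^{d^2}D$ with fidelity at least $(1-2d^4/L^2)f$ on $\mathcal X$.

*Proof.* Let $X_1,\dots,X_{d^2}$ be an orthonormal basis of the self-adjoint operators on $A$, and let $\bar X_a$ be their averages over the first $m$ sites. Put $w=L/\sqrt m$. Choose a unit vector $h\in L^2(\mathbb R)$ supported in $[-w,w]$, with $\|h'\|_2\le2/w$.

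Apply successively the isometries $\Psi\mapsto h(\,\cdot-\bar X_a)\Psi$, each of which adds a pointer. On a purification $\Psi$ of $\rho^{\otimes m}$, the variance of $\bar X_a$ is at most $1/m$. Hence each isometry gives a vector within $2/L$ of $\Psi\otimes h(\,\cdot-\rho_A(X_a))$. The final vector is therefore within $2d^2/L$ of a product vector in which the source is undisturbed.

Measure the pointers, with results $y_a$. Let $\tau$ be the point nearest to $\sum_ay_aX_a$ in a $w$-net of the marginals of $\mathcal X$. For the product vector, $\|\tau-\rho_A\|_2\le r$ holds with certainty. Store $\tau$ and the first $m$ sites, and apply the code for $\mathcal X(\tau,r)$ to the remaining sites. The bound follows from the joint concavity and multiplicativity of the fidelity. ∎

**Proposition IV.3.** Let $\tau_n$ be marginals of $\mathcal N_n$, and let $r_n=O(n^{-1/2})$ and $\varepsilon_n=o(n^{-1/2})$. Suppose that $S_1(\mathcal N_n[\tau_n,r_n],\varepsilon_n)\le R$ for all large $n$. Then, for every $R'>R$, there are codes of length $n$ and size at most $e^{nR'}$ whose fidelity on $\mathcal N_n(\tau_n,r_n)$ tends to one.

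*Proof.* It suffices to show that every subsequence has a further subsequence along which the optimal fidelity tends to one.

*Step 1: the limiting objects.* We may assume that $\tau_n\to\tau$, that the sets $\mathcal N_n(\tau_n,r_n)$ converge in Hausdorff distance to a compact set $\mathcal L$, and that the given single-copy codes converge. Their limit implements a channel $\Lambda$ with $\Lambda(\tau)=\tau$, and $s(\tau,\Lambda)\le R$ by Lemma III.3(i). Let $\mathcal F$ and $\mathcal P$ be as in Lemma II.1.

Replace the channel implemented by the $n$-th code by the average of its first $k_n$ powers, with $k_n\to\infty$ slowly enough. This gives channels $\Lambda_n\to\mathcal P$ whose error on the local models is still $o(n^{-1/2})$. Let $v_n\to v$ be dilations as in Lemma III.3(ii).

Each $\rho\in\mathcal L$ is fixed by $\mathcal P$, so the entries of $\Gamma_\rho$ lie in $\mathcal F$. Define
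$$\mathcal Z=\{Z\in\mathcal B(A):\ \mathcal P^*(Z)=0,\ [\sigma_z(Z),\Gamma_\rho]=0\text{ for all }z\in\mathbb C,\ \rho\in\mathcal L\}.$$
This subspace satisfies the assumptions of Section III-D. For $Z\in\mathcal Z$ and $\rho\in\mathcal L$,
$$\rho Z=\sigma_1(Z)\rho,\qquad\mathcal P(Z\rho)=\mathcal P^*(Z)\rho=0.\tag{17}$$
In particular, $Z$ leaves $\operatorname{supp}\rho$ invariant.

Put $k_n(Z)=I+(Z-\tau_n(Z))/\sqrt n$. For $x=\int e(Z)\,d\mu(Z)\in\mathfrak A$, put $[x]_n=\int k_n(Z)^{\otimes n}d\mu(Z)$.

*Step 2: decomposition of a source.* Take any $\hat\rho_n\in\mathcal N_n(\tau_n,r_n)$, with purifications $\hat\psi_n\in A\otimes B\otimes G$. Along a subsequence, $\hat\psi_n\to\psi$, which purifies some $\rho\in\mathcal L$, and $\sqrt n(\log\hat\rho_{n,A}-\log\tau_n)\to\ell$. The norm of $\ell$ is bounded independently of the choice of $\hat\rho_n$. By Duhamel's formula,
$$\tau_n^{it}\hat\rho_{n,A}^{-it}=I-\frac i{\sqrt n}\int_0^t\sigma_{is}(\ell)\,ds+o(n^{-1/2}).$$

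Insert these unitaries in (8), together with sources converging to an arbitrary $\tilde\rho\in\mathcal L$. Subtract the member with $t=0$, and multiply by $\sqrt n$. The result is fixed by $\Lambda_n$ up to $o(1)$, so its limit is fixed by $\mathcal P$. Differentiating in $t$, we find that $[\sigma_{it}(\ell),\Gamma_{\tilde\rho}]$ has entries in $\mathcal F$ for $|t|<1$. Applying $\mathrm{id}-\mathcal P^*$ and continuing analytically in $t$ gives $\ell-\mathcal P^*(\ell)\in\mathcal Z$.

The vector $\psi_n^0=\tau_n^{1/2}\hat\rho_{n,A}^{-1/2}\hat\psi_n$ purifies a member of the local model, and
$$\hat\psi_n=(I+y/\sqrt n)\psi_n^0+o(n^{-1/2}),\qquad y=\int_0^{1/2}\sigma_s(\ell)\,ds.$$
Write $y=y_1+Z_0$, with $y_1=\mathcal P^*(y)\in\mathcal F$ and $Z_0\in\mathcal Z$. Then $Z_0$ lies in a fixed bounded set, and $\tau(y_1)=\tau(\ell)/2=0$.

Let $\psi_n$ be the normalization of $(I+y_1/\sqrt n)\psi_n^0$, and let $\rho_n$ be its $AB$-marginal. Since $vy_1=y_1v$, Uhlmann's theorem gives
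$$b(\Lambda_n(\rho_n),\rho_n)=o(n^{-1/2}).\tag{18}$$
For $Z\in\mathcal Z$, the bimodule property gives
$$\sqrt n\,\big(\langle\psi_n,Z\psi_n\rangle-\tau_n(Z)\big)\to\tau(y_1^*Z+Zy_1)=0.\tag{19}$$

Finally, $\hat\psi_n=k_n(Z_0)\psi_n+o(n^{-1/2})$. Put $x=e(Z_0)$ and $\Psi_n=\psi_n^{\otimes n}$. Up to a phase and an error $o(1)$, the vector $\hat\psi_n^{\otimes n}$ is the normalization of $[x]_n\Psi_n$, whose norm tends to $\|x\|_\gamma\ge1$.

*Step 3: asymptotic identities.* Write $\simeq$ for a difference that tends to zero, in norm for vectors and in trace norm for operators. For $a,a',b,b'\in\mathfrak A$, we claim that
$$\|[a]_n\Psi_n\|\to\|a\|_\gamma,\tag{20}$$
$$[a']_n^*\,(\Lambda_n^*)^{\otimes n}\big([b']_n^*[b]_n\big)\,[a]_n[x]_n\Psi_n\simeq\gamma(b'^*b)\,[a'^*ax]_n\Psi_n,\tag{21}$$
$$[b]_n\Lambda_n^{\otimes n}\big([a]_n[x]_n\rho_n^{\otimes n}[x]_n^*[a']_n^*\big)[b']_n^*\simeq\gamma(x^*a'^*ax)\,[b\,\sigma_1(b'^*)]_n\rho_n^{\otimes n},\tag{22}$$
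$$[x]_n\rho_n^{\otimes n}[x]_n^*\simeq[x\,\sigma_1(x^*)]_n\rho_n^{\otimes n}.\tag{23}$$
It suffices to treat exponentials. The general case follows by dominated convergence, since the tensor powers below are uniformly bounded for exponents in a compact set.

By (19), the sequence $k_n(Z_1)\cdots k_n(Z_p)\psi_n$ has profile
$$\Big(\sum\nolimits_jZ_j\psi,\ \sum\nolimits_{i<j}\tau(Z_iZ_j)\Big).$$
Together with (13), this proves (20).

For $b=e(Z)$ and $b'=e(Z')$, write $\Lambda_n^*(k_n(Z')^*k_n(Z))=I+D_n$. Since $\mathcal P^*$ vanishes on $\mathcal Z$, we have $D_n=o(n^{-1/2})$. By (18) and (19), $n\langle\psi_n,D_n\psi_n\rangle\to\tau(Z'^*Z)$. Inserting the factor $I+D_n$ therefore only adds $\tau(Z'^*Z)$ to the scalar part of a profile. This proves (21).

The left side of (22) is $X_n^{\otimes n}$, where $X_n$ is the $AB$-marginal of $|\xi_n\rangle\langle\xi_n'|$. Here $\xi_n=k_n(Z)v_nk_n(Y)k_n(Z_0)\psi_n$ for $a=e(Y)$, and $\xi_n'$ is defined in the same way from $a',b'$. By (18), there are purifications $\varphi_n$ of $\rho_n$ with $\|\varphi_n-v_n\psi_n\|=o(n^{-1/2})$ and $\langle\varphi_n,v_n\psi_n\rangle\ge0$. Both $\xi_n$ and $\xi_n'$ have profiles relative to $\varphi_n$. Their vector parts lie in $\operatorname{supp}\rho\otimes G\otimes E\otimes E'$, because $\mathcal Z$ preserves $\operatorname{supp}\rho$ and $v\psi$ purifies $\rho$. By (13), (17), (18) and the estimates on $D_n$,
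$$\sqrt n(X_n-\rho_n)\to(Z+\sigma_1(Z'^*))\rho,\qquad(\operatorname{Tr}X_n)^n\to\gamma(b'^*b)\,\gamma(x^*a'^*ax).$$
The right side of (22) is a tensor power of the same form, with the same two limits. Hence (22) follows from Lemma III.7. The same comparison, without the channel, gives (23).

*Step 4: the code.* Fix $\varepsilon>0$, and apply Lemma III.8 to the bounded set containing $Z_0$. Define
$$W_n=\sum_l|l\rangle\otimes\sum_j[b_{lj}]_n\,v_n^{\otimes n}\,[a_{lj}]_n.$$
Let $V_n$ be an isometry with $W_n=V_n|W_n|$. These operators do not depend on $\hat\rho_n$. By (14), (20) and (21),
$$\|(V_n-W_n)[x]_n\Psi_n\|\le\|(I-W_n^*W_n)[x]_n\Psi_n\|\le\varepsilon+o(1).$$
Next, use $\|[a]_n\rho_n^{\otimes n}\|_1\le\|[a]_n\Psi_n\|$ together with (15), (20), (22) and (23). They show that the $(AB)^n$-marginals of $W_n[x]_n\Psi_n$ and $[x]_n\Psi_n$ differ by at most $\varepsilon+o(1)$ in trace norm.

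Let $\Pi_n$ be the projections of Lemma II.2 on $(A\otimes E)^{\otimes n}$, for the entropy $(R+R')/2$ and the rate $R'$. Each component of $W_n[x]_n\Psi_n$ is an integral of bounded tensor powers $\xi_n^{\otimes n}$ with $\xi_n\to v\psi$. The $AE$-marginal of $v\psi$ has entropy $s(\tau,\Lambda)\le R$. Hence $(I-\Pi_n)W_n[x]_n\Psi_n\to0$.

The encoder applies $V_n$, keeps $(A\otimes E)^{\otimes n}$, and measures $\Pi_n$, storing a fixed state in its range on failure. The decoder discards $E^{\otimes n}$. On $\hat\rho_n^{\otimes n}$, the trace-norm error is $O(\varepsilon)+o(1)$. Since the sequence $\hat\rho_n$ was arbitrary, this holds uniformly on $\mathcal N_n(\tau_n,r_n)$. As $\varepsilon$ was arbitrary, the proposition follows. ∎

Both converses use the following instance of the standard dimension bound for classical messages [26].

**Lemma IV.4.** Let $\Phi_n$ come from codes of size at most $e^{nR}$, let $\tau_n\to\tau>0$, and let $\Omega_n$ be the average of $\Phi_n(\phi_{\tau_n}^{\otimes n})$ over permutations of the sites. Suppose that $\Lambda(\tau)=\tau$ and $s(\tau,\Lambda)>R$. Then there are a projection $Q$ with $\operatorname{Tr}Q\Lambda(\phi_\tau)=1$ and a $\delta>0$ with the following property. When $Q$ is measured on every site of $\Omega_n$, the frequency of success is at most $1-\delta$ with probability tending to one.

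*Proof.* Take $Q=\sum_xP_x\otimes P_x^T$, with $P_x$ as in (7). Symmetrization does not affect the frequency, so we may omit it.

Measuring the references gives an i.i.d. string $x^n$. For any $\eta>0$, with probability tending to one, this string has probability at most $e^{-n(s(\tau,\Lambda)-\eta)}$. Decoding and measuring the outputs gives a guess $\hat x^n$, through a POVM on $M$ whose traces sum to $\dim M$. Every state of $M$ is at most $I$. Hence the probability that the two strings differ in at most $\delta n$ places is bounded by
$$o(1)+e^{-n(s(\tau,\Lambda)-\eta)}\,e^{nR}\,e^{n(h(\delta)+\delta\log d)},$$
where $h$ is the binary entropy. This tends to zero for small $\eta$ and $\delta$. ∎

**Theorem IV.5.** For every sequence $\mathcal N$ satisfying (16), the optimal rate is given by (1).

*Proof.* Denote the right-hand side of (1) by $R^*$, and fix $\eta\in(0,1)$. Letting $K$ grow slowly with $n$, we obtain
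$$\sup\nolimits_\tau S_1\big(\mathcal N_n[\tau,K_n/\sqrt n],1/(K_n\sqrt n)\big)\le R^*+\eta$$
for all large $n$, with $K_n\to\infty$. Use Lemma IV.2 with $m=\lceil\eta n\rceil$ and a fixed $L$. Proposition IV.3 applies on the remaining $n-m$ sites, because $n-m$ is proportional to $n$. Its conclusion is uniform in $\tau$, since it holds for every sequence $\tau_n$. Thus
$$\liminf\nolimits_nF_n(R^*+3\eta+\eta\log d)\ge1-2d^4/L^2.$$
Letting $L\to\infty$ and then $\eta\to0$ gives $R(\mathcal N)\le R^*$.

Conversely, let $\Phi_n$ come from codes of size at most $e^{nR}$ with fidelity tending to one. Suppose that $R^*>R+\varepsilon$. Then, for some $K$ and along a subsequence, there are marginals $\tau_n\to\tau$ such that $\mathcal X_n=\mathcal N_n[\tau_n,K/\sqrt n]$ satisfies
$$S_1\big(\mathcal X_n,1/(K\sqrt n)\big)>R+\varepsilon.\tag{24}$$
Two applications of Lemma III.4 show that $\Phi_n$ preserves every sequence from $\mathcal X_n$. It therefore does so uniformly.

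Let $\Omega_n$ be as in Lemma IV.4. Apply Lemma III.5 to the pairs $(\mathcal T_\rho,\rho)$, $\rho\in\mathcal X_n$, together with $(\operatorname{Tr}_A,(\phi_{\tau_n})_{\bar A})$. By (6), we obtain channels $\Lambda_n$ on $A$ with
$$\sup_{\rho\in\mathcal X_n}b(\Lambda_n(\rho),\rho)=o(n^{-1/2}),\qquad\Lambda_n(\phi_{\tau_n})-\Omega_n^{(1)}\to0.$$
Along a further subsequence, $\Lambda_n\to\Lambda$, and $\Lambda(\tau)=\tau$.

If $s(\tau,\Lambda)>R$, then the expected frequency in Lemma IV.4 would tend to $\operatorname{Tr}Q\Lambda(\phi_\tau)=1$, contrary to that lemma. Hence $s(\tau,\Lambda)\le R$, and Lemma III.3(iii) contradicts (24). ∎

### B. The strong converse rate

If the fidelity only has to stay positive, an error of order $n^{-1/2}$ per letter is acceptable. The encoder may also guess among a bounded number of codes. The next theorem shows that these are the only gains.

**Theorem IV.6.** For every sequence $\mathcal N$ satisfying (16), the strong converse rate is given by (2).

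*Proof.* Denote the right-hand side of (2) by $R_*$, and let $R>R_*$. For some $K$, the supremum in (2) is at most $R$ along a subsequence.

Use Lemma IV.2 with $m=\lceil\eta n\rceil$ and $L=2d^2$. Each resulting set $\mathcal N_n(\tau,r)$ is covered by a bounded number of sets $\mathcal N_n(\tau',1/(K\sqrt n))$. Every source in such a set is within $O(n^{-1/2})$ of its local model. Thus there is a list of $N$ single-copy codes, with $N$ independent of $n$ and $\tau$, such that for every $\rho\in\mathcal N_n(\tau,r)$ one of them has error $O(n^{-1/2})$ and entropy at most $R+o(1)$ at $\rho_A$.

Choose a code from the list uniformly at random, and apply it to each of the remaining $n-m$ letters. Compress the output by Lemma II.2 at the rate $R+\eta$. By monotonicity and multiplicativity, the fidelity is at least $N^{-1/2}(1-C/n)^n-o(1)$, which is bounded away from zero. Hence $R_{\rm sc}(\mathcal N)\le R+2\eta+\eta\log d$ for every small $\eta>0$, and so $R_{\rm sc}(\mathcal N)\le R_*$.

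Conversely, suppose that $R+\varepsilon<R_*$, and that codes $\Phi_n$ of size at most $e^{nR}$ have fidelity at least $4c>0$ along a subsequence. By (2), along a further subsequence there are $K_n\to\infty$ and marginals $\tau_n\to\tau$ such that $\mathcal X_n=\mathcal N_n[\tau_n,1/(K_n\sqrt n)]$ satisfies
$$S_{K_n}(\mathcal X_n,K_n/\sqrt n)>R+\varepsilon.\tag{25}$$
Every member of $\mathcal X_n$ is within Bures distance $o(n^{-1/2})$ of $\mathcal N_n$. Hence the fidelity of $\Phi_n$ on $\mathcal X_n$ is eventually at least $3c$.

Let $\Omega_n$ be as in Lemma IV.4. By concavity, $F(\mathcal T_\rho^{\otimes n}(\Omega_n),\rho^{\otimes n})\ge3c$ for $\rho\in\mathcal X_n$. Apply Lemma III.6(ii), with tolerance $c^2$, to $\mathcal T_\rho$ and to $\operatorname{Tr}_A$. For a constant $L$, each of the sets
$$\Big\{\omega:\ b(\mathcal T_\rho(\omega),\rho)\le\tfrac L{\sqrt n},\ \ b(\omega_{\bar A},(\phi_{\tau_n})_{\bar A})\le\tfrac L{\sqrt n}\Big\},\qquad\rho\in\mathcal X_n,\tag{26}$$
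then has $\nu_n$-measure at least $(3c-c^2)^2-2c^2\ge2c^2$. All these sets belong to one semialgebraic family.

Pass to a subsequence along which $\nu_n$ converges weakly to a measure $\nu$. Then $\nu_n$ gives mass $1-o(1)$ to an $o(1)$-neighborhood of $\operatorname{supp}\nu$. By Lemma II.4, this neighborhood contains $N$ states that meet all the sets (26), with $N$ independent of $n$. We may assume that each of them lies in one of these sets.

By (6), these states give channels $\Lambda_{n,1},\dots,\Lambda_{n,N}$ such that every $\rho\in\mathcal X_n$ has $b(\Lambda_{n,j}(\rho),\rho)\le2L/\sqrt n$ for some $j$. Along a subsequence, $\Lambda_{n,j}\to\Lambda_j$, where $\Lambda_j(\tau)=\tau$ and $\Lambda_j(\phi_\tau)\in\operatorname{supp}\nu$.

By Lemma III.6(i), the moments of the success frequency of any projection $Q$ converge to those of $\operatorname{Tr}Q\omega$ under $\nu$. The frequency thus converges in distribution. If $s(\tau,\Lambda_j)>R$, then Lemma IV.4 would give $\nu\{\operatorname{Tr}Q\omega>1-\delta\}=0$. This is impossible, since that open set contains $\Lambda_j(\phi_\tau)$. Hence $s(\tau,\Lambda_j)\le R$ for all $j$.

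Lemma III.3(iii) now gives a constant $k$ with $S_N(\mathcal X_n,2kL/\sqrt n)\le R+\varepsilon$ for large $n$. Since $K_n\to\infty$, this contradicts (25). ∎

**Remark IV.7.** For a fixed finite set, the local model at small radius consists of the sources with marginal $\tau$. By compactness, $S_K(\mathcal X,\varepsilon)\to S_K(\mathcal X,0)$ as $\varepsilon\to0$. By Lemma III.3, $S_1(\mathcal X,0)$ is the least $s(\tau,\Lambda)$ over channels fixing $\mathcal X$, which is the Koashi–Imoto entropy of $\mathcal X$. For one source we recover $R=R_{\rm sc}=S_{\rm KI}(\rho)$, known from [5], [7], [8].

For trivial $B$, each local model is a single state and both rates vanish. The converse stated in [4, Section IV-B] for the fidelity without a reference therefore needs a restriction on the decoder. We use only the direct part of that result.

**Remark IV.8.** We do not determine the limiting fidelity at rates between $R_{\rm sc}$ and $R$. Families that violate (16) are also left open.

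### C. Examples

We obtain lower bounds as follows. Suppose that single-copy codes have errors at most $\varepsilon_n\to0$ on sets $\mathcal X_n$ with marginals $\tau_n\to\tau$. Along a subsequence, the implemented channels converge to some $\Lambda$. Let $Y$ be a limit of linear combinations of members of $\mathcal X_n$ whose coefficients have absolute sum $o(1/\varepsilon_n)$. Then $\Lambda(Y)=Y$, so the entries of $\tau^{-1/2}Y\tau^{-1/2}$ belong to $\mathcal F$. Lemma III.3(i) turns this into an entropy bound. In (1) we may let $K$ grow slowly, so that $\varepsilon_n=o(n^{-1/2})$. In (2) we have $\varepsilon_n=O(n^{-1/2})$.

Our first example is a known source near a discontinuity of $S_{\rm KI}$. Let $A$ consist of two qubits, and put $Z=\mathsf Z\otimes I$ and $W=\mathsf X\otimes|0\rangle\langle0|$, where $\mathsf X,\mathsf Z$ are Pauli matrices. Let $\rho_\theta$ be the equiprobable ensemble of the states $\frac14(I\pm\frac12Z+\theta W)$, with the sign recorded in $B$.

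**Corollary IV.9.** Let $\mathcal N_n=\{\rho_{\theta_n}\}$, where $0<\theta_n\le1/4$ and $\theta_n\to0$. Then
$$R(\mathcal N)=\begin{cases}\log2,&n^{1/4}\theta_n\to0,\\ \log4,&\text{otherwise,}\end{cases}\qquad R_{\rm sc}(\mathcal N)=\begin{cases}\log4,&n^{1/4}\theta_n\to\infty,\\ \log2,&\text{otherwise.}\end{cases}$$

*Proof.* Every limiting algebra $\mathcal F$ contains $Z$, so both rates lie in $[\log2,\log4]$.

Measure $Z$, and on the outcome $z=\pm1$ prepare
$$\tfrac14\big(I+z\sqrt{1-\theta^2}\,\mathsf Z+\theta\mathsf X\big)\otimes|0\rangle\langle0|+\tfrac14(I+z\mathsf Z)\otimes|1\rangle\langle1|.$$
This channel has error $O(\theta^2)$, since the sources are uniformly positive. By Lemma III.3(ii), it is implemented with entropy $\log2+o(1)$.

Now suppose that $\Lambda_\theta$, with dilation $v$, has error $o(\theta^2)$. Then
$$\|Zv-vZ\|_2^2=8-2\operatorname{Tr}Z\Lambda_\theta(Z)=o(\theta^2).$$
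Thus $\Lambda_\theta$ commutes with conjugation by $Z$ up to $o(\theta)$. In the relation $\Lambda_\theta(I+\theta W)=I+\theta W+o(\theta)$, take the part that is odd under this conjugation. This gives $\Lambda_\theta(W)\to W$. The limiting algebra contains $Z$ and $W^2$, hence all diagonal matrices, and the entropy tends to $\log4$. Theorems IV.5 and IV.6 give the assertion. ∎

For $n^{-1/2}\ll\theta_n\ll n^{-1/4}$, the source $\rho_{\theta_n}$ is asymptotically perfectly distinguishable from $\rho_0$, yet it still compresses at the rate of $\rho_0$.

For the second example, let $A$ consist of a chain of $N$ qubits and one flag qubit, and let $B$ be a qubit. Let $\rho$ be a full-rank, non-product isotropic state of $B$ and the first qubit, tensored with the maximally mixed state on the rest of the chain. Let $H$ be the sum of the swaps of neighboring qubits in the chain. For a real number $1\le\kappa<N$, consider the fixed family
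$$\rho_\theta=e^{i\theta H}\rho\,e^{-i\theta H}\otimes\operatorname{diag}\big(\tfrac12+\theta^\kappa,\tfrac12-\theta^\kappa\big),\qquad0\le\theta\le\tfrac14.$$
Each member is determined by its marginal, and each has $S_{\rm KI}=\log2$.

**Corollary IV.10.** For this family,
$$R=(\lfloor\kappa\rfloor+1)\log2,\qquad R_{\rm sc}=\lceil\kappa\rceil\log2.$$
In particular, the strong converse holds if and only if $\kappa$ is not an integer.

*Proof.* Let $\mathcal A_j$ be the algebra of the first $j$ qubits. For $j<N$, the spaces $\operatorname{ad}_H^i(\mathcal A_1)$, $0\le i\le j$, generate $\mathcal A_{j+1}$. Indeed, if an element of $\mathcal A_j$ acts non-trivially on qubit $j$, then its commutator with $H$ acts non-trivially on qubit $j+1$. By induction, the generated algebra is $\mathcal A_j\otimes\mathcal G$, where $\mathcal G$ is a non-scalar subalgebra on qubit $j+1$. It is invariant under simultaneous rotations of the qubits, so $\mathcal G$ is the full algebra.

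The transports change only the flag. The local model at $\theta_0$, of radius $O(n^{-1/2})$, involves only parameters with $|\theta-\theta_0|=O(n^{-1/(2\kappa)})$. Keep the subsystem $e^{i\theta_0H}\mathcal A_{j+1}e^{-i\theta_0H}$ and prepare the rest anew. This has entropy $(j+1)\log2$, and by Taylor's theorem its error is $O(n^{-(j+1)/(2\kappa)})$. The error is $o(n^{-1/2})$ for $j=\lfloor\kappa\rfloor$, and $O(n^{-1/2})$ for $j=\lceil\kappa\rceil-1$. This proves the upper bounds.

At $\theta_0=0$, the parameters fill an interval of length proportional to $n^{-1/(2\kappa)}$. In a bounded list, one code serves a fixed fraction of this interval. It therefore serves $N$ parameters whose gaps are of the same order as the length. Their divided differences of order $j$ have coefficients $O(n^{j/(2\kappa)})$, and converge to a non-zero multiple of the $j$-th derivative at zero.

Hence $\mathcal F\supseteq\operatorname{ad}_H^j(\mathcal A_1)$ for all $j\le\kappa$ if the error is $o(n^{-1/2})$, and for all $j<\kappa$ if it is $O(n^{-1/2})$. This proves the lower bounds. ∎

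For integer $\kappa$, the family is a real-analytic curve, and its derivatives up to order $\kappa$ all contribute to the rate. Our last example is a source in an unknown basis.

**Corollary IV.11.** Let $\rho$ be a non-product source with $\rho_A>0$, and let $\mathcal N$ be its orbit under all unitaries on $A$. Then $R(\mathcal N)=S(\rho_A)$. If every unitary on $A$ that commutes with $\rho_A$ also commutes with $\rho$, then $R_{\rm sc}(\mathcal N)=S_{\rm KI}(\rho)$.

*Proof.* The operator $\Gamma_\rho$ has a non-scalar self-adjoint entry $g$. Taking difference quotients along the unitaries $e^{iH/\sqrt n}$ shows that the limiting algebra in (1) contains $[H,g]$ for all $H$. These commutators span the operators that are off-diagonal with respect to the eigenspaces of $g$, and hence generate $\mathcal B(A)$. Thus $R(\mathcal N)\ge S(\rho_A)$, and the identity code gives equality.

Under the additional assumption, $U\rho_AU^*\mapsto U\rho^{1/2}U^*$ is a well-defined smooth map on a compact orbit. By (3), each local model of radius $r$ is within Bures distance $O(r)$ of one member of $\mathcal N$. An optimal exact single-copy code for that member gives $R_{\rm sc}(\mathcal N)\le S_{\rm KI}(\rho)$ in (2). The reverse inequality follows from Remark IV.7. ∎

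For instance, let $\rho_A$ have distinct eigenvalues close to $1/d$, and let $B$ record the parity of the index of the eigenvector. Then $R_{\rm sc}\le\log2$, while $R$ is close to $\log d$.
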